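# Nonlinear Filtering with Frozen Transport Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies whether the map that carries prior particles to posterior particles in a nonlinear filter can be computed before the data arrive, as the Kalman gain can. We allow any randomized update that reads $N$ exact samples from the previous posterior and a finite window of observations. For stationary observable models with a positive transition density and additive Gaussian observation noise, no such update is asymptotically exact unless the sensor output is a Gaussian process. Otherwise its bias stays above $e^{-CN}$. For injective sensors we characterize exactness at a single time step: whenever some finite ensemble gives an exact update, one particle and an ensemble Kalman step already do. Brenier maps cannot be frozen even in the linear Gaussian case. For Gaussian priors, the smallest possible bias is $e^{-(2\Delta^2+o(1))N}$, where $\Delta$ is the distance from real space to the complex zeros of the posterior's Laplace transform.

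## 1. Introduction

This paper studies how much of the conditioning step of a nonlinear filter can be prepared offline. Consider a hidden Markov process $X_t\in\mathbb R^n$ and observations $Y_t\in\mathbb R^m$ related by

$$X_t\sim a(\cdot\mid X_{t-1}),\quad X_0\sim\pi_0,\qquad Y_t=h(X_t)+W_t. \tag{1}$$

Here $h$ is a Borel function, and the $W_t$ are i.i.d. $N(0,I_m)$ and independent of the state. Any nondegenerate Gaussian noise reduces to this case by a linear change of variables. Write $H_t=h(X_t)$ and $\mathcal Y_t=\sigma(Y_1,\dots,Y_t)$. The object to be computed is the posterior $\pi_t=\mathbb P(X_t\in\cdot\mid\mathcal Y_t)$.

Sequential importance resampling (SIR) approximates $\pi_t$ by reweighting particles. Transport filters move the particles instead:

$$X^i_{t|t-1}\sim a(\cdot\mid X^i_{t-1}),\qquad X^i_t=T_t(X^i_{t|t-1},Y_t). \tag{2}$$

Al-Jarrah et al. (2024a) take $T_t(\cdot,y)$ to be the Brenier optimal transport (OT) map from the prior to the posterior, and they retrain it at every step. They shorten the training as time passes, expecting the map to change little between steps. Their two introductory examples need no online training at all. These are the inverse of a noiseless sensor and the ensemble Kalman filter (EnKF) map of a linear Gaussian model, and neither depends on past observations. We ask which other models admit such a *frozen* map.

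The paper makes three contributions.

1. We show that an exact frozen update forces the filter to be linear in the past observations, and we prove the converse for injective sensors (Theorem 2.3).
2. We show that, under observability, only Gaussian models admit asymptotically exact frozen updates, for any ensemble size and observation window (Theorem 2.5). Frozen Brenier maps fail whenever the observations are dependent (Proposition 2.6).
3. We find the exact exponential rate of the smallest bias attainable from $N$ samples of a Gaussian prior (Theorem 2.7).

Earlier work is discussed in Section 4.

## 2. Frozen updates

### 2.1. Exact filter

Let $\mathcal A\mu=\int a(\cdot\mid x)\,\mu(dx)$, and let $\mathcal B_y$ denote Bayes' rule. The norm $\|\cdot\|$ of a measure is its total variation norm. The dot product is extended bilinearly to complex vectors.

Our proofs evaluate the filter at complex observations. For $z\in\mathbb C^m$ put $\ell_z(x)=\exp(z\cdot h(x)-\frac12|h(x)|^2)$, and define

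$$\rho_0=\pi_0,\qquad \rho_t^{z_{1:t}}=\ell_{z_t}\,\mathcal A\rho_{t-1}^{z_{1:t-1}},\qquad Z_t(z_{1:t})=\rho_t^{z_{1:t}}(1)=\mathbb E\,e^{z_{1:t}\cdot H_{1:t}-|H_{1:t}|^2/2}.$$

For bounded $g$ the function $z\mapsto\rho^z_t(g)$ is entire. Moreover $\rho_t^z$ is linear in $\pi_0$, with

$$\|\rho_t^z\|\le e^{|\operatorname{Re}z|^2/2}\,\|\pi_0\|. \tag{3}$$

At real arguments, $Z_t$ is the positive density of $Y_{1:t}$ with respect to the standard Gaussian measure $\gamma$, and

$$\pi_t=\rho_t^{Y_{1:t}}/Z_t(Y_{1:t}),\qquad \mathbb E[e^{z\cdot H_{1:t}}\mid\mathcal Y_t]=\frac{Z_t(Y_{1:t}+z)}{Z_t(Y_{1:t})}. \tag{4}$$

### 2.2. Conditioning with frozen updates

An *$(N,w)$-update* at time $t>w$ is a Markov kernel $Q(\cdot\mid x^{1:N},y_{t-w+1:t})$ into $\mathbb R^n$. It may depend in any way on the model and on $t$. Given $N$ independent samples from $\pi_{t-1}$, it returns a particle with conditional law

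$$\widehat\pi_t=\int Q(\cdot\mid x^{1:N},Y_{t-w+1:t})\,\pi_{t-1}^{\otimes N}(dx^{1:N}).$$

The case $N=w=1$ contains (2) with any map trained offline, deterministic or stochastic. General $N$ contains one step of SIR, of the EnKF, and of the OT filter trained from a data-independent initialization.

As in Al-Jarrah et al. (2024a), we use the metric $d(\mu,\nu)=\sup_{g\in\mathcal G}(\mathbb E|\mu(g)-\nu(g)|^2)^{1/2}$, where $\mathcal G$ consists of the $1$-Lipschitz functions bounded by one. The smallest bias is

$$b_t(N,w)=\inf_Q d(\widehat\pi_t,\pi_t).$$

**Problem:** Find the models for which $b_t(N,w)$ is zero, or tends to zero as $t\to\infty$, for some finite $N$ and $w$.

**Example 2.1 (Gaussian).** In a linear Gaussian model, propagate a particle to $\overline X$ and simulate an observation $\overline Y$ from it. Then $\overline X+\mathsf K_t(Y_t-\overline Y)$ has law $\pi_t$ (Burgers et al., 1998). The Kalman gain $\mathsf K_t$ is deterministic, so $b_t(1,1)=0$.

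The Brenier map behaves differently. For a scalar prior with mean $\theta$, sensor $h(x)=x$ and gain $\mathsf K$, it is

$$T(x,y)=\sqrt{1-\mathsf K}\,x+\mathsf Ky+\big(1-\mathsf K-\sqrt{1-\mathsf K}\big)\theta .$$

The last term keeps fluctuating after the gain has converged.

**Example 2.2 (Non-Gaussian).** Let $G\sim N(0,\frac14)$, and let $\varepsilon$ be an independent fair sign. Give $(X_1,X_2)$ the law of $(G,G+\varepsilon)$ reweighted by $e^{(x_1^2+x_2^2)/2}$, and take $h(x)=x$. Then $Z_2\propto e^{(y_1+y_2)^2/8}\cosh y_2$, so

$$\mathbb E[X_2\mid\mathcal Y_2]=\tanh Y_2+\tfrac14(Y_1+Y_2).$$

The next theorem shows that this model also has $b_2(1,1)=0$.

### 2.3. Exact updates

The filter is *linear in the past* at time $t$ if there are a function $\psi$ and deterministic matrices $K_1,\dots,K_{t-1}$ such that

$$\mathbb E[h(X_t)\mid\mathcal Y_t]=\psi(Y_t)+\sum_{s<t}K_sY_s\quad\text{a.s.} \tag{5}$$

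The following result needs no assumption on $a$, $h$ or $\pi_0$, and $a$ and $h$ may vary with time.

**Theorem 2.3.** *Let $t\ge2$.*

*(a) If (5) fails, there is $C<\infty$ such that $b_t(N,1)\ge e^{-CN}$ for all $N\ge1$.*

*(b) If (5) holds and $h$ is injective, then $b_t(1,1)=0$. An exact update takes $\overline X\sim\pi_{t-1}$, simulates the next observation $\overline Y$ from it, sets*

$$\widetilde X=h^{-1}\big(h(\overline X)+K_{t-1}^\top(Y_t-\overline Y)\big), \tag{6}$$

*and draws the output from the law proportional to $\ell_{Y_t}(x)\,a(dx\mid\widetilde X)$.*

*Proof sketch.* As a function of the past observations, $\widehat\pi_t$ has poles only where $Z_{t-1}$ vanishes. Any other zero of $Z_t$ is a pole of $\pi_t$ that no update reproduces. If there is no such zero, Hadamard's theorem and convexity give (5). See Appendices B.1 and B.2. ∎

The update in (b) is an EnKF step applied to the previous sensor output, followed by the optimal proposal of Doucet et al. (2000).

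**Remark 2.4.** Part (a) holds with the same proof when $H_t$ is drawn from an arbitrary kernel given $X_t$. One replaces $\ell_z(x)$ by $\mathbb E[e^{z\cdot H_t-|H_t|^2/2}\mid X_t=x]$. It therefore covers any observation model followed by Gaussian noise, however small.

### 2.4. Steady state

Example 2.2 shows that exactness at one time does not force Gaussianity. To study exactness in the long run, we assume:

**(S)** The kernel $a$ has a strictly positive Lebesgue density, and $\pi_0$ is invariant.

Following van Handel (2009), call the model *observable* if distinct initial laws give distinct laws of $(Y_t)_{t\ge1}$. Gaussian laws are allowed to be degenerate throughout.

**Theorem 2.5.** *Assume (S) and one of the following.*

*(i) The model is observable, $(H_t)$ is not a Gaussian process, and $w\ge1$ is arbitrary.*

*(ii) The closed convex hull of the range of $h$ contains no line, the $Y_t$ are not independent, and $w=1$.*

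*Then there is $C<\infty$, depending on the model and on $w$, such that*

$$\liminf_{t\to\infty}b_t(N,w)\ge e^{-CN}\qquad\text{for all }N\ge1 .$$

*Proof sketch.* If the bound fails, conditioning never creates a zero in the conditional Laplace transform of old sensor outputs. Observability eventually removes each existing zero. The limiting transform is then free of zeros, which makes it Gaussian. See Appendix B.3. ∎

For an observable model with injective $h$ that satisfies (S), the two theorems solve the Problem. The following are equivalent:

- $\liminf_t b_t(N,w)=0$ for some finite $N$ and $w$;
- $b_t(1,1)=0$ for all $t\ge2$;
- the model is linear Gaussian in the coordinate $h(x)$.

The bound also applies to a frozen filter run on its own particles. Suppose $\widetilde\pi_t$ is produced by iterating $(1,w)$-updates, and put $e_t=\mathbb E\|\widetilde\pi_t-\pi_t\|$. Markov kernels contract total variation, so

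$$e_{t-1}+e_t\ge\mathbb E\|\widehat\pi_t-\pi_t\|\ge\tfrac12b_t(1,w)^2 .$$

For Brenier maps even the Gaussian exception disappears. Write $\operatorname{aff}(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$ for the Hellinger affinity.

**Proposition 2.6.** *Assume (S). Let $T$ be a Borel map, not depending on past observations, such that each $T(\cdot,y)$ is a subgradient selection of a convex function. Let $\mu,\mu'$ be independent copies of the prior $\mathcal A\pi_{t-1}$, and let $p,p'$ be the corresponding predictive laws of $Y_t$. Then*

$$\mathbb E\big\|T(\cdot,Y_t)_\#\mathcal A\pi_{t-1}-\pi_t\big\|\ \ge\ \tfrac14\Big(\mathbb E\big[\operatorname{aff}(\mu,\mu')\,(1-\operatorname{aff}(p,p'))\big]\Big)^2 .$$

*The right side has a positive limit as $t\to\infty$ unless the observations are i.i.d.*

The proof is in Appendix B.4.

### 2.5. Optimal bias and comparison with SIR

The bias of SIR is $O(1/N)$ (Agapiou et al., 2017). Rejection sampling from the $N$ propagated particles has error at most $2(1-q)^N$, where $q=e^{-|Y_t|^2/2}Z_t/Z_{t-1}$ is the acceptance probability. This is exponentially small on bounded sets of data. The proof of Theorem 2.3(a) uses only such a set, so its order in $N$ is correct there.

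The rejection exponent tends to zero as the likelihood degenerates. For Gaussian priors we can identify the best exponent.

Let the prior be $N(\theta,I_n)$, where the mean $\theta$ summarizes the past and is unknown to the update. Fix the observed value, under any observation model. The posteriors have the form

$$\nu_\theta(dx)=\frac{e^{\theta\cdot x}\,\nu(dx)}{Z(\theta)},\qquad Z(z)=\int e^{z\cdot x}\,\nu(dx).$$

We allow any probability measure $\nu$ with $Z$ finite on $\mathbb R^n$, which includes noiseless observations. Define

$$\delta(N)=\inf_Q\sup_{\theta\in\mathbb R^n}\big\|Q\,N(\theta,I_n)^{\otimes N}-\nu_\theta\big\|,\qquad \Delta=\inf\{|\operatorname{Im}z|:Z(z)=0\}.$$

Equivalently, $\Delta$ is the infimum of the frequencies at which some posterior characteristic function vanishes.

**Theorem 2.7.** *Suppose $\nu$ is not Gaussian and $\operatorname{Cov}(\nu_\theta)\preceq\sigma^2I_n$ for all $\theta$. Then $\sqrt2/\sigma\le\Delta<\infty$, and*

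$$\delta(N)\ge\tfrac12e^{-(2N+\sigma^2)\Delta^2}\quad\text{for all }N\ge1,\qquad \lim_{N\to\infty}-\frac1N\log\delta(N)=2\Delta^2 .$$

*Proof sketch.* The lower bound follows from the three-lines theorem on a strip of width $2\Delta$. For the upper bound, we smooth the family $\nu_\theta$ and then apply a truncated inverse of the heat flow. The resulting signed kernel has a negligible negative part. See Appendix B.5. ∎

In particular, the optimal exponent is at least $4/\sigma^2$, whatever the dimension and the noise level.

## 3. Examples

We apply the results to the bimodal test problems of Al-Jarrah et al. (2024a).

### 3.1. The bimodal static example

Let $Y=\frac12X\odot X+\lambda W$, with observed value $y=(1,\dots,1)$. For $\lambda>0$, the measure $\nu$ is a product of densities with quartic potentials. Each potential is a bounded perturbation of a uniformly convex function, and linear tilts preserve this. The Brascamp–Lieb inequality then bounds the posterior variances uniformly in $\theta$, so Theorem 2.7 applies. Since $Z$ factorizes, $\Delta$ does not depend on $n$.

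At $\lambda=0$, SIR and rejection sampling cannot be used. Here $\nu$ is uniform on $\{\pm\sqrt2\}^n$ and $Z(z)=\prod_i\cosh(\sqrt2z_i)$. In every fixed dimension,

$$\delta(N)=\exp\big(-(\pi^2/4+o(1))N\big).$$

### 3.2. The bimodal dynamic example

Let $X_t=0.9X_{t-1}+2\lambda V_t$, with standard Gaussian $V_t$, started from its invariant law. Take $h(x)$ proportional to $x$, $x\odot x$ or $x\odot x\odot x$. The observations are correlated in all three cases, so Proposition 2.6 excludes an asymptotically exact frozen Brenier map.

The linear sensor has the exact stochastic update of Example 2.1. The cubic sensor is observable, because $h$ is injective and Gaussian convolution is injective on measures. Theorem 2.5(i) therefore applies to it.

The quadratic sensor is not observable, but Theorem 2.5(ii) applies. In fact its conclusion holds for every $w$. The proof of (i) uses observability only for the measures $\rho^z_t$. In this model they are invariant under sign changes of the coordinates, and $h_\#\mathcal A$ is injective on such measures.

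## 4. Comparison with related work

Offline and amortized OT filters were proposed by Al-Jarrah et al. (2024b; 2025a). Upper bounds for the retrained filter appear in Al-Jarrah et al. (2025b). To our knowledge, no earlier result determines which models allow an exact offline update, or bounds the bias of every such update from below.

The closest exactness result is due to Jorgensen and Marzouk (2025). They characterize the joint laws for which the EnKF update is exact, and they show that it is essentially the only exact affine map there. The underlying principle, that a residual independent of the observation yields exact conditioning, also appears in Spantini et al. (2022). We use it in Theorem 2.3(b). Their setting has one joint law, so some nonlinear map is always exact. We require one rule for all the priors that a filter generates, and the EnKF structure then emerges among all Markov kernels and all ensemble sizes.

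Nonexistence theorems for finite-dimensional filters, such as Hazewinkel et al. (1983), concern recursive statistics rather than samplers. The two properties differ. A finite-state model has a finite-dimensional filter, yet it violates (5) whenever $Y_t$ depends on the past.

The quantity $\delta(N)$ is a deficiency in the sense of Le Cam (1964). Gaussian rigidity in the comparison of location experiments appears in Lehmann (1988). The step from a zero-free transform to a Gaussian law is the classical argument behind Cramér's decomposition theorem. Nacu and Peres (2005) connected exponentially fast simulation with analyticity in the Bernoulli factory problem.

Lou et al. (2025) turn a Gaussian observation into samples from other families. For several classes of targets they reach error $\epsilon$ with a loss of signal-to-noise ratio that is polylogarithmic in $1/\epsilon$. Our upper bound shares their strategy of building a signed kernel and then making it positive. For posterior families, Theorem 2.7 gives the exact exponent and a matching lower bound.

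## 5. Concluding remarks and limitations

Under the hypotheses of Theorem 2.5, an asymptotically exact update needs more than a fixed number of posterior samples and recent observations. Warm-started network weights or correlations within an ensemble can carry further memory, and our lower bounds do not cover them.

The constants $C$ are not explicit. The upper bound in Theorem 2.7 assumes that $\nu$ is known, and its $o(1)$ term may depend on the dimension. It makes no claim about running time.

Some assumption on the noise is needed. Split a population of size $R_{t-1}+\mathrm{Poisson}(1+D_{t-1}/2)$ by fair coins into $D_t$ and $R_t$, starting from $D_0=R_0=0$, and observe $Y_t=D_t$. Given the past observations, the two counts are independent Poisson variables. The frozen map $(d,r)\mapsto(y,r)$ is therefore exact. A classification for general observation kernels remains open.

## A. Preliminaries

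### A.1. Preliminaries on complex analysis

Besides the theorems of Rouché, Montel and Vitali, we use three standard facts.

- **Hadamard.** Two nonzero entire functions of order at most two with the same zeros, counted with multiplicity, have ratio $e^P$ with $\deg P\le2$. In particular, a zero-free moment generating function of order at most two is Gaussian.
- **Hurwitz.** A locally uniform limit of zero-free holomorphic functions on a domain is zero-free or identically zero.
- **Three lines.** If $\Phi$ is entire and bounded on $0\le\operatorname{Im}\zeta\le2r$, then $|\Phi(ir)|^2\le\sup_{\mathbb R}|\Phi|\cdot\sup_{\mathbb R+2ir}|\Phi|$.

The next lemma is a standard estimate on propagation of smallness. Let $D_r\subset\mathbb C^p$ be the closed polydisc of radius $r$, and let $I=[-1,1]^p$.

**Lemma A.1.** *For $r\ge1$ there are $R,C$, depending only on $p$ and $r$, such that every entire $F$ satisfies*

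$$\sup_{D_r}|F|^2\le C\,\|F\|_{L^1(I)}\sup_{D_R}|F| .$$

*Proof.* The $j$th Legendre polynomial is bounded by $1$ on $[-1,1]$ and by $(3r)^j$ on the disc of radius $r$. Its squared $L^2$ norm is $2/(2j+1)$. Expanding a polynomial $P$ of degree less than $k$ in products of Legendre polynomials gives

$$\sup_{D_r}|P|\le k^{2p}(3r)^k\|P\|_{L^1(I)}\le\Lambda^k\|P\|_{L^1(I)},\qquad\Lambda=3r\cdot4^p .$$

Put $R=\Lambda^2r$, $M=\sup_{D_R}|F|$ and $\epsilon=\|F\|_{L^1(I)}$. We may assume $0<\epsilon\le2^pM$. By Cauchy's estimates, the Taylor polynomial $P$ of degree less than $k$ satisfies $|F-P|\le2M\Lambda^{-2k}$ on $D_r$. Hence

$$\sup_{D_r}|F|\le\Lambda^k\epsilon+2^{p+2}M\Lambda^{-k}\qquad(k\ge0).$$

Choose $k$ with $\Lambda^k\le(2^pM/\epsilon)^{1/2}<\Lambda^{k+1}$. ∎

### A.2. Preliminaries on the stationary filter

Under (S), extend the model to a stationary process indexed by $\mathbb Z$. Let $\Pi=\mathbb P(X_0\in\cdot\mid Y_s,\ s\le0)$.

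**(P1)** *$\pi_t$ converges in distribution to $\Pi$ in the separable space $L^1(\mathbb R^n)$.*

Indeed, $\Pi$ has a density because $a$ does. The martingale $\mathbb E[\Pi\mid Y_{-t+1:0}]$ has the law of $\pi_t$ and converges to $\Pi$ in norm.

**(P2)** *Fix $j$, and let $\mathcal F_k$ be any sub-$\sigma$-field of $\sigma(Y_s:|s|>k)$. As $k\to\infty$, the conditional law of $(X_s,Y_s)_{|s|\le j}$ given $\mathcal F_k$ converges to the unconditional law in total variation, in probability.*

Indeed, the chain is irreducible and aperiodic, so $\|a^k(\cdot\mid x)-\pi_0\|\to0$ for $\pi_0$-a.e. $x$ (Tierney, 1994, Thm. 1). By the Markov property, the joint law of the blocks $s<-k$, $|s|\le j$ and $s>k$ is then within $o(1)$ of the product of their laws.

## B. Proofs of the theoretical results

### B.1. Lower bound from a new zero

Say that an initial law has a *new zero at $(t,w)$* if there are $z\in\mathbb C^{m(t-w)}$ and a real $y=(y',y_t)\in\mathbb R^{m(w-1)}\times\mathbb R^m$ with

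$$Z_t(z,y)=0,\qquad Z_{t-1}(z,y')\ne0 .$$

**Lemma B.1.** *Suppose $\mu$ has a new zero at $(t,w)$. Then there are $g\in\mathcal G$, $\varepsilon>0$ and $C<\infty$ such that*

$$\mathbb E|\widehat\pi_t(g)-\pi_t(g)|\ge e^{-CN}$$

*for every initial law $\mu'$ with $\|\mu'-\mu\|<\varepsilon$, every $N\ge1$ and every $(N,w)$-update.*

*Proof.* Let $(z^\circ,y^\circ)$ be the new zero. At this point $\mathcal A\rho_{t-1}$ has total mass $Z_{t-1}\ne0$, and $\ell_{y^\circ_t}>0$. Thus $\rho_t^{z^\circ,y^\circ}$ is a nonzero complex measure. Choose $g\in\mathcal G$ with $\rho_t^{z^\circ,y^\circ}(g)\ne0$.

The function $\zeta\mapsto Z_t(\operatorname{Re}z^\circ+\zeta\operatorname{Im}z^\circ,y^\circ)$ is positive at $0$, so its zero at $i$ is isolated. By Rouché's theorem and (3), this zero persists under small changes of $y$ and of the initial law. Hence there are a ball $B$ around $y^\circ$ and constants $\varepsilon,c>0$ with the following property. For $y\in B$ and $\|\mu'-\mu\|<\varepsilon$, some $z^*$ within distance one of $z^\circ$ satisfies

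$$Z_t(z^*,y)=0,\qquad|Z_{t-1}(z^*,y')|\ge c,\qquad|\rho_t^{z^*,y}(g)|\ge c .$$

Given an update $Q$, put $q_y(x^{1:N})=\int g\,dQ(\cdot\mid x^{1:N},y)$, so that $|q_y|\le1$. Consider the entire function

$$F_y(z)=Z_t(z,y)\,\big(\rho_{t-1}^{z,y'}\big)^{\otimes N}(q_y)-Z_{t-1}(z,y')^N\rho_t^{z,y}(g).$$

We have $|F_y(z^*)|\ge c^{N+1}$. On any fixed polydisc, (3) gives $|F_y|\le C_1^{N+1}$. Lemma A.1 yields $\|F_y\|_{L^1(I)}\ge e^{-C_2N}$, uniformly in $y\in B$, $\mu'$ and $Q$.

For real data $(u,y)$ we have $F_y(u)=Z_tZ_{t-1}^N\,(\widehat\pi_t(g)-\pi_t(g))$. The data have density $Z_t$ with respect to $\gamma$, so

$$\mathbb E|\widehat\pi_t(g)-\pi_t(g)|\ge\int_B\int_I\frac{|F_y(u)|}{Z_{t-1}(u,y')^N}\,\gamma(du)\,\gamma(dy).$$

On $I\times B$, the function $Z_{t-1}$ is bounded above by (3), and the Gaussian density is bounded below. The claim follows. ∎

### B.2. Proof of Theorem 2.3

Write $u=y_{1:t-1}$, $y=y_t$ and $K=(K_1,\dots,K_{t-1})$. By (4), $\mathbb E[H_t\mid\mathcal Y_t]=\nabla_y\log Z_t$. Since $Z_t$ is smooth and positive on real arguments, (5) is equivalent to

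$$Z_t(u,y)=Z_t(u,0)\,e^{c(y)+y\cdot Ku}\quad\text{for all real }u,y, \tag{7}$$

for some function $c$.

**Part (a).** By Lemma B.1, it suffices to prove (7) when there is no new zero at $(t,1)$.

Fix real $u,v$ and put $f_y(\zeta)=Z_t(u+\zeta v,y)$. For every real $y$, the zeros of $f_y$ lie in the zero set of $\zeta\mapsto Z_{t-1}(u+\zeta v)$. This set is discrete and does not depend on $y$. By the argument principle, the multiplicity of $f_y$ at each of its points is continuous in $y$, hence constant.

Thus $f_y$ and $f_0$ have the same zeros, and both have order at most two by (3). By Hadamard's theorem, the function

$$L(u,y)=\log Z_t(u,y)-\log Z_t(u,0)$$

is a polynomial of degree at most two along every line in $u$. Its third derivatives in $u$ vanish, so

$$L(u,y)=c(y)+\beta(y)\cdot u+u\cdot S(y)u .$$

The function $\log Z_t$ is convex, so $L$ is convex in $y$ and $\log Z_t(\cdot,0)$ has an affine minorant. Also $\log Z_t(u,y)\le\frac12(|u|^2+|y|^2)$. Therefore

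$$u\cdot S(y)u=\lim_{s\to\infty}s^{-2}L(su,y)\le\tfrac12|u|^2 .$$

The left side is convex in $y\in\mathbb R^m$, bounded above, and zero at $y=0$. It therefore vanishes identically.

Now both functions $\pm\beta(y)\cdot u=\lim_{s\to\infty}s^{-1}L(\pm su,y)$ are convex in $y$, and $\beta(0)=0$. Hence $\beta$ is linear, which is (7).

**Part (b).** By (4) and (7), for real $v$,

$$\mathbb E\big[e^{v\cdot(H_{1:t-1}-K^\top Y_t)}\,\big|\,Y_{1:t}=(u,y)\big]=\frac{Z_t(u+v,0)}{Z_t(u,0)} .$$

The right side does not depend on $y$. So $H_{t-1}-K_{t-1}^\top Y_t$ is independent of $Y_t$ given $\mathcal Y_{t-1}$.

Given $\mathcal Y_{t-1}$, the pair $(\overline X,\overline Y)$ is an independent copy of $(X_{t-1},Y_t)$. It follows that $h(\overline X)+K_{t-1}^\top(Y_t-\overline Y)$ and $H_{t-1}$ have the same law given $\mathcal Y_t$.

An injective Borel map has a Borel range and a Borel inverse. Hence (6) is almost surely defined, and $\widetilde X$ has the law of $X_{t-1}$ given $\mathcal Y_t$. Finally, the law of $X_t$ given $(X_{t-1},\mathcal Y_t)$ is proportional to $\ell_{Y_t}\,a(\cdot\mid X_{t-1})$. The output therefore has law $\pi_t$. ∎

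### B.3. Proof of Theorem 2.5

Let $\mathcal S\subset L^1(\mathbb R^n)$ be the support of the law of $\Pi$.

**Step 1: one new zero suffices.** Suppose some $\mu\in\mathcal S$ has a new zero at $(s,w)$ for some $s>w$. Given $\mathcal Y_{t-s}$, the later process is model (1) started from $\pi_{t-s}$. Lemma B.1 gives

$$b_t(N,w)\ge e^{-CN}\,\mathbb P(\|\pi_{t-s}-\mu\|<\varepsilon).$$

By (P1), the lower limit of this probability is at least $\mathbb P(\|\Pi-\mu\|<\varepsilon)>0$. The theorem follows after enlarging $C$.

We now assume that no $\mu\in\mathcal S$ has a new zero at any $(s,w)$, and derive a contradiction. Steps 2–4 treat case (i).

**Step 2: every zero disappears.** Observability extends to complex measures in the following form. If the recursion for $\rho_t$ is started from a finite complex measure $\rho\ne0$, then some $Z_j$, $j\ge1$, is not identically zero on real arguments.

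To see this, suppose that every $Z_j$ vanishes. The real and imaginary parts of $\rho$ then generate the zero measure on observation sequences, and they have total mass zero. One of them is nonzero. Its normalized positive and negative parts are distinct initial laws with the same observation law, contrary to observability.

In particular, $\mathcal A$ is injective on complex measures. Since $\ell_z$ never vanishes, $\rho_t^z\ne0$ for all complex $z$.

Start the model from $\mu\in\mathcal S$. Fix $k\ge1$ and $v\in\mathbb R^{mk}$. For $t\ge k$ let

$$M_t(\zeta)=\mathbb E[e^{\zeta v\cdot H_{1:k}}\mid\mathcal Y_t]=\frac{Z_t(Y_{1:k}+\zeta v,\,Y_{k+1:t})}{Z_t(Y_{1:t})} .$$

Put $t_0=k+w-1$. For $t>t_0$ the last $w$ arguments are real, so every zero of $M_t$ is a zero of $M_{t-1}$.

Condition on $\mathcal Y_{t_0}$, and let $\zeta$ be one of the countably many zeros of $M_{t_0}$. The measure $\rho_{t_0}^{Y_{1:k}+\zeta v,\,Y_{k+1:t_0}}$ is nonzero. Hence, for some $j$, the numerator of $M_{t_0+j}(\zeta)$ is a nonzero real-analytic function of the next $j$ observations. These observations have a conditional density, so $M_{t_0+j}(\zeta)\ne0$ almost surely.

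A zero that has disappeared cannot return, and a disc contains only finitely many zeros of $M_{t_0}$. Almost surely, therefore, each disc is free of zeros of $M_t$ for all large $t$.

**Step 3: the smoothing law is Gaussian.** The variable $U=e^{|H_{1:k}|^2/4}$ is integrable given $\mathcal Y_k$, because the likelihood contains the factor $e^{-|H_{1:k}|^2/2}$. Thus $\sup_{k\le t\le\infty}\mathbb E[U\mid\mathcal Y_t]<\infty$ almost surely. Moreover,

$$|M_t(\zeta)|\le e^{|\zeta|^2|v|^2}\,\mathbb E[U\mid\mathcal Y_t].$$

Martingale convergence and Vitali's theorem give $M_t\to M_\infty$ locally uniformly, where $M_\infty(\zeta)=\mathbb E[e^{\zeta v\cdot H_{1:k}}\mid\mathcal Y_\infty]$.

This limit has order at most two and equals one at the origin. By Step 2 and Hurwitz's theorem it has no zeros, so it is a Gaussian transform. Letting $v$ range over the rational vectors shows that $H_{1:k}$ is Gaussian given $\mathcal Y_\infty$.

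**Step 4: removing the conditioning.** In the two-sided model, $\Pi\in\mathcal S$ almost surely. Apply Step 3 conditionally on $(Y_s)_{s\le0}$ and use stationarity. It follows that $H_{-k:k}$ is Gaussian given all the observations.

Let $\mathcal F_k=\sigma(Y_s:|s|>k)$. By Bayes' rule, the law of $H_{-k:k}$ given $\mathcal F_k$ is this Gaussian law divided by the likelihood of $Y_{-k:k}$ and normalized. A probability measure obtained by multiplying a Gaussian by the exponential of a quadratic is Gaussian.

Hence $H_{-j:j}$ is Gaussian given $\mathcal F_k$ whenever $j\le k$. Let $k\to\infty$ and use (P2). Limits of Gaussian laws are Gaussian, so $(H_t)$ is a Gaussian process. This contradicts (i).

**Step 5: case (ii).** By Appendix B.2, (7) holds for every $\mu\in\mathcal S$ and every $t\ge2$. The conditional mean $\nabla c(y)+Ku$ lies in the closed convex hull of the range of $h$ for all $u$. That set contains no line, so $K=0$. Then (7) says that $Y_t$ is independent of $Y_{1:t-1}$.

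Thus $Y_1,Y_2,\dots$ are independent given $(Y_s)_{s\le0}$. By stationarity, $Y_{-j},\dots,Y_j$ are independent given $(Y_s)_{s<-k}$ for every $k\ge j$. By (P2) they are independent, which contradicts (ii). ∎

### B.4. Proof of Proposition 2.6

Fix absolutely continuous priors $\mu,\mu'$ and an observation $y$. Let $T=T(\cdot,y)$ be a selection of $\partial\phi$. Put $\epsilon_y=\|T_\#\mu-\mathcal B_y\mu\|$, and define $\epsilon'_y$ in the same way from $\mu'$.

The subdifferential $\partial\phi^*$ has at most one element on a Borel set $D$ whose complement is Lebesgue-null. Hence $T$ is injective on $T^{-1}(D)$.

Let $\lambda,\lambda'$ be the restrictions of $T_\#\mu,T_\#\mu'$ to $D$. Injective maps preserve affinity, so $\operatorname{aff}(\lambda,\lambda')\le\operatorname{aff}(\mu,\mu')$. The posteriors are concentrated on $D$, so

$$\big\|\sqrt\lambda-\sqrt{\mathcal B_y\mu}\big\|_{L^2}^2\le\|\lambda-\mathcal B_y\mu\|\le\epsilon_y ,$$

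and similarly for $\lambda'$. Consequently,

$$\operatorname{aff}(\mathcal B_y\mu,\mathcal B_y\mu')\le\operatorname{aff}(\mu,\mu')+\sqrt{\epsilon_y}+\sqrt{\epsilon'_y}.$$

Bayes' rule gives $\operatorname{aff}(\mu,\mu')=\int\sqrt{p(y)p'(y)}\,\operatorname{aff}(\mathcal B_y\mu,\mathcal B_y\mu')\,dy$. Integrating the last inequality against $\sqrt{pp'}$ and using Cauchy–Schwarz, we obtain

$$\operatorname{aff}(\mu,\mu')\,(1-\operatorname{aff}(p,p'))\le\Big(\int\epsilon_y\,p\,dy\Big)^{1/2}+\Big(\int\epsilon'_y\,p'\,dy\Big)^{1/2}.$$

Averaging over $\mu,\mu'$ and applying Jensen's inequality proves the bound.

By (P1), its right side converges to the same expression with $\mu,\mu'$ independent copies of $\mathcal A\Pi$. These have positive densities, so $\operatorname{aff}(\mu,\mu')>0$. The limit vanishes only if $p=p'$ almost surely. In that case $Y_1$ is independent of $(Y_s)_{s\le0}$, and the observations are i.i.d. ∎

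### B.5. Proof of Theorem 2.7

Let $\bar x_\theta$ be the mean of $\nu_\theta$, and put $M_\theta(z)=\int e^{z\cdot(x-\bar x_\theta)}\,\nu_\theta(dx)$. Since $\nabla^2\log Z(\theta)=\operatorname{Cov}(\nu_\theta)$, for real $s$ we have

$$|\bar x_{\theta+s}-\bar x_\theta|\le\sigma^2|s|,\qquad 1\le M_\theta(s)\le e^{\sigma^2|s|^2/2}. \tag{8}$$

Also $|M_\theta(z)|\le M_\theta(\operatorname{Re}z)$, so the functions $M_\theta$ form a normal family.

The inequality $\operatorname{Re}M_\theta(i\eta)\ge1-\sigma^2|\eta|^2/2$ gives $\Delta\ge\sqrt2/\sigma$. If $Z$ had no zero, Hadamard's theorem would make every projection of $\nu$ Gaussian. Hence $\Delta<\infty$.

#### B.5.1. Proof of the lower bound

Let $Z(\theta+irv)=0$, with $\theta,v$ real, $|v|=1$ and $r>0$. Put

$$M(\zeta)=M_\theta(\zeta v),\qquad g(x)=e^{-irv\cdot(x-\bar x_\theta)} .$$

Then $M(ir)=0$, and $\nu_{\theta+sv}(g)=M(s-ir)/M(s)$ for real $s$.

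Let $Q$ have worst-case error $\delta$, and put $q=\int g\,dQ$. With $X^1,\dots,X^N$ i.i.d. $N(\theta,I_n)$, define

$$f(\zeta)=\mathbb E\Big[q(X^{1:N})\exp\Big(\zeta\sum_{j}v\cdot(X^j-\theta)-\tfrac N2\zeta^2\Big)\Big].$$

This function is entire, and $|f(\zeta)|\le e^{N(\operatorname{Im}\zeta)^2/2}$. For real $s$, $f(s)$ is the mean of $g$ at the output when the prior mean is $\theta+sv$. Set

$$\Phi(\zeta)=e^{-\sigma^2\zeta^2/2}\big(M(\zeta)f(\zeta)-M(\zeta-ir)\big).$$

By (8), $|\Phi|\le\delta$ on $\mathbb R$, and $|\Phi(\zeta)|\le2e^{(N+\sigma^2)(\operatorname{Im}\zeta)^2/2}$ everywhere. Also $|\Phi(ir)|=e^{\sigma^2r^2/2}$. The three-lines theorem gives

$$e^{\sigma^2r^2}\le2\delta\,e^{2(N+\sigma^2)r^2}.$$

Letting $r$ tend to $\Delta$ along zeros of $Z$ proves the bound. ∎

#### B.5.2. Proof of the upper bound

Fix $0<r<\Delta$ and $\alpha>0$. Constants may depend on $r$, $\alpha$ and $\nu$.

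**Step 1: a uniform zero-free tube.** We claim that

$$\kappa:=\inf_{\theta\in\mathbb R^n,\ |\eta|\le r}|M_\theta(i\eta)|>0 .$$

Otherwise $M_{\theta_k}(i\eta_k)\to0$ along some sequence. The functions $\zeta\mapsto M_{\theta_k}(\zeta\eta_k)$ form a normal family, equal one at $0$, and have no zeros in $|\operatorname{Im}\zeta|<\Delta/r$. A subsequential limit would vanish at $i$, contrary to Hurwitz's theorem.

Thus the complex measures $\nu_z=e^{z\cdot x}\nu/Z(z)$ satisfy $|\nu_{\theta+i\eta}|\le\nu_\theta/\kappa$ for $|\eta|\le r$.

**Step 2: a signed kernel.** Let $\varphi_\beta$ be the density of $N(0,\frac\beta NI_n)$, extended to $\mathbb C^n$. Define

$$F_\beta(z)=\int_{\mathbb R^n}\nu_s\,\varphi_\beta(s-z)\,ds .$$

This is a complex measure of total mass one, and it is entire in $z$. For $\xi\in\mathbb R^n$, let $\eta(\xi)$ be the projection of $\xi$ onto the ball of radius $r$. Shifting the contour by $i\eta$, with $\eta=\eta(\xi)$, gives

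$$F_\beta(u+i\xi)=\int\nu_{u+s+i\eta}\,\exp\Big(\frac{N}{2\beta}\big(|\xi-\eta|^2+2is\cdot(\xi-\eta)\big)\Big)\varphi_\beta(s)\,ds . \tag{9}$$

In particular, as measures,

$$|F_\beta(u+i\xi)|\le\kappa^{-1}e^{N(|\xi|-r)_+^2/(2\beta)}\,F_\beta(u). \tag{10}$$

Put $R=(1+2\alpha)r$ and

$$G(u)=\int_{|\xi|\le R}F_\alpha(u+i\xi)\,\varphi_{1+\alpha}(\xi)\,d\xi .$$

The symmetry $\xi\mapsto-\xi$ shows that $G(u)$ is a real signed measure. For $|\xi|\le R$ we have $(|\xi|-r)_+\le\frac{2\alpha}{1+2\alpha}|\xi|$, and therefore

$$\frac{(|\xi|-r)_+^2}{2\alpha}\le c_\alpha|\xi|^2,\qquad c_\alpha=\frac{2\alpha}{(1+2\alpha)^2}<\frac1{2(1+\alpha)} . \tag{11}$$

By (10) and (11), $|G(u)|\le C\,F_\alpha(u)$, with $C$ independent of $u$ and $N$.

**Step 3: its bias.** Let $\overline X\sim N(\theta,I_n/N)$ be the sample mean, and put $\beta=1+\alpha$. Gaussian convolution gives

$$\mathbb E\,G(\overline X)=\int_{|\xi|\le R}F_\beta(\theta+i\xi)\,\varphi_\beta(\xi)\,d\xi .$$

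The same integral over all of $\mathbb R^n$ converges absolutely by (10), and it equals $\nu_\theta$. Indeed,

$$\varphi_\beta(\xi)\,\varphi_\beta(s-i\xi)=\varphi_\beta(0)\,\varphi_\beta(s)\,e^{iNs\cdot\xi/\beta},$$

so the identity is Fourier inversion at $s=0$ for $s\mapsto\nu_{\theta+s}(g)\varphi_\beta(s)$, with $g$ bounded.

Applying (10) on $|\xi|>R$, we get, uniformly in $\theta$,

$$\|\mathbb E\,G(\overline X)-\nu_\theta\|\le\frac{\varphi_\beta(0)}{\kappa}\int_{|\xi|>R}e^{-N(2r|\xi|-r^2)/(2\beta)}\,d\xi=\exp\Big(-\frac{1+4\alpha}{2(1+\alpha)}\,r^2N+o(N)\Big). \tag{12}$$

The total mass of $G(u)$ does not depend on $u$. Its distance from one is therefore also bounded by the right side of (12).

**Step 4: positivity on a large ball.** Fix $L>0$. We show that, for large $N$ and all $u$, the measure $G(u)$ is nonnegative on

$$B_u=\{x:|x-\bar x_u|\le L\sqrt N\}.$$

Let $S\sim N(0,\alpha I_n)$ and $\Xi\sim N(0,(1+\alpha)I_n)$ be independent. Put $\zeta=S/\sqrt N+i\eta(\Xi/\sqrt N)$. By (9), the density of $G(u)$ with respect to $\nu_u$ at $x=\bar x_u+\sqrt N\,v$ is

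$$\mathbb E\Big[\omega\,\frac{e^{\sqrt N\zeta\cdot v}}{M_u(\zeta)}\Big].$$

Here $\omega$ is the exponential factor in (9), with $\beta=\alpha$, times the indicator of $|\Xi|\le R\sqrt N$. It satisfies $|\omega|\le e^{c_\alpha|\Xi|^2}$, and $\omega=1$ when $|\Xi|\le r\sqrt N$.

Step 1 and (8) give $|M_u(\zeta)|\ge\kappa M_u(\operatorname{Re}\zeta)\ge\kappa$. For $|v|\le L$, the integrand is therefore bounded by $\kappa^{-1}e^{L|S|+c_\alpha|\Xi|^2}$, which is integrable by (11).

For fixed $(S,\Xi)$ and large $N$, we have $\omega=1$ and $\sqrt N\zeta=S+i\Xi$. Also $M_u(\zeta)\to1$ uniformly in $u$, because the family $M_u$ is equicontinuous at zero. By dominated convergence, the density tends to

$$\mathbb E\,e^{(S+i\Xi)\cdot v}=e^{-|v|^2/2}\ge e^{-L^2/2},$$

uniformly in $u\in\mathbb R^n$ and $|v|\le L$. This proves the claim.

**Step 5: a Markov kernel.** By Steps 2 and 4, the negative part of $G(u)$ has mass at most $C\,F_\alpha(u)(B_u^c)$. For $\sqrt N\ge2\sigma^2$, (8) gives

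$$F_\alpha(u)(B_u^c)\le\mathbb P(|S|>L\sqrt N)+\sup_\theta\nu_\theta\big(|x-\bar x_\theta|>\tfrac12L\sqrt N\big)\le C'e^{-cL^2N},$$

where $c>0$ does not depend on $L$. Choose $L$ with $cL^2\ge2\Delta^2$.

Let $Q$ draw from the normalized positive part of $G(\overline X)$. Then

$$\|Q-G\|\le|1-G(\mathbb R^n)|+2G_-(\mathbb R^n).$$

Together with (12), this yields

$$\liminf_{N\to\infty}-\frac1N\log\delta(N)\ge\frac{1+4\alpha}{2(1+\alpha)}\,r^2 .$$

Letting $\alpha\to\infty$ and $r\uparrow\Delta$ completes the proof. ∎
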